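# A SHORT PROOF THAT THE DIFFERENTIAL CORRECTION ALGORITHM CONVERGES QUADRATICALLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrodale, Powell and Roberts proved that, on a set of $N$ points, the errors of the original differential correction algorithm converge to the minimax error. They also proved that the rate is quadratic if there is a normal best approximation of type $(m,n)$ and $N\ge m+n+1$. We give a short, self-contained proof under the same hypotheses. The strong unicity theorem, and the lemma that converts it into a bound on denominators, are both replaced by a single linear dependence among the constraints. Two examples show that the order can be exactly two, and that normality cannot be omitted.

## 1. Introduction.

Let $f$ be a real function on a set $X=\{x_1,\dots,x_N\}$ of distinct real numbers. By a *pair* $(P,Q)$ we mean real polynomials of degrees at most $m$ and $n$ respectively. We write $\|\cdot\|$ for the largest modulus of a coefficient of a polynomial, and we call a pair *admissible* if

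$$Q>0\ \text{ on } X,\qquad \|Q\|=1. \tag{1.1}$$

The *error* of an admissible pair is $\max_X|f-R|$, where $R=P/Q$, and $\Delta^*$ denotes the infimum of these errors. Every admissible denominator is bounded on $X$ by $M=\max_{x\in X}\sum_{j=0}^n|x|^j$.

The original differential correction algorithm of Cheney and Loeb [4] starts from any admissible pair $(P_1,Q_1)$. If $R_k=P_k/Q_k$ has error $\Delta_k>\Delta^*$, then $(P_{k+1},Q_{k+1})$ is any pair that minimizes

$$\max_X\ \frac{|fQ-P|-\Delta_kQ}{Q_k} \tag{1.2}$$

subject only to $\|Q\|=1$. A minimizer exists, because $Q$ lies in a compact set and (1.2) tends to infinity with $\max_X|P|$. If $\Delta_k=\Delta^*$, we let all later pairs equal $(P_k,Q_k)$.

An admissible pair $(P^*,Q^*)$ with error $\Delta^*$ gives a best approximation $R^*=P^*/Q^*$. It is *normal* if $P^*$ and $Q^*$ are coprime and at least one of the equations $\deg P^*=m$, $\deg Q^*=n$ holds. Barrodale, Powell and Roberts [1] showed that $\Delta_k\to\Delta^*$ always, and that the convergence is quadratic if a normal best approximation exists and $N\ge m+n+1$.

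Later work treats intervals (Dua and Loeb [6]) and generalized rational functions (Cheney and Powell [5]). Second order convergence also appears in fractional programming, in the work of Flachs [8] and in the sensitivity analysis of Borde and Crouzeix [2]. Filip et al. [7] still refer to [1] for the quadratic rate. We know of no shorter complete proof than the one in [1], and our detailed comparison is with that paper only.

The difficulty is to bound $Q_k-Q^*$ by a multiple of $\Delta_k-\Delta^*$. In [1] this takes two stages. First $R_k-R^*$ is bounded by quoting the rational strong unicity theorem [3, p. 165], which itself rests on a characterization of best approximations and a compactness argument. Then a long lemma recovers $Q_k-Q^*$ from $R_k-R^*$.

We obtain the bound directly. The $2N$ linear inequalities that would describe an error below $\Delta^*$ are inconsistent, so a positive combination of some of their left-hand sides vanishes identically. This one identity supplies the extremal points, shows that there are enough of them, and gives the required estimate at each. No theorem on rational approximation is quoted, and there is no perturbation of $R^*$ and no passage to a subsequence.

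The ingredients are classical. Using a vanishing positive combination to turn one-sided bounds into two-sided ones is familiar from the linear strong unicity theorem of Newman and Shapiro [10], as presented in [3, Chap. 3]. The dimension count below is standard [3, Chap. 5]. Our contribution is to apply these devices to the constraints in coefficient space, so that neither stage of [1] is needed. The proofs of Theorems 1 and 2, and the final estimate for Theorem 3, are condensed forms of arguments in [1].

The proofs are in § 2, and the two examples are in § 3.

## 2. Theory.

The theorems are numbered as in [1]. The first gives an inequality for one iteration, the second gives convergence, and the third gives the rate. Only the third assumes that a best approximation exists.

We use Gordan's alternative [9]: *given finitely many linear forms on $\mathbb R^d$, either some vector makes them all negative, or a combination of them with nonnegative coefficients, not all zero, vanishes identically.* To see this, regard the forms as vectors and let $v$ be the point of their convex hull nearest the origin. If $v=0$ we have the combination, and otherwise $-v$ makes every form negative.

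**THEOREM 1.** *Let $(P_k,Q_k)$ be admissible with $\Delta_k>\Delta^*$. Then $(P_{k+1},Q_{k+1})$ is admissible and $\Delta_{k+1}<\Delta_k$. Moreover, if $(P^+,Q^+)$ is any admissible pair with error $\Delta^+<\Delta_k$, then at every point of $X$*

$$\bigl(\Delta_k-|f-R_{k+1}|\bigr)\,Q_{k+1}\ \ge\ (\Delta_k-\Delta^+)\,\mu_k\,Q_k,\qquad \mu_k=\min_X\frac{Q^+}{Q_k}. \tag{2.1}$$

*Proof.* Such a pair $(P^+,Q^+)$ exists, and it gives (1.2) a value of at most $-(\Delta_k-\Delta^+)\mu_k$. The minimizer does at least as well, so on $X$

$$\Delta_kQ_{k+1}-|fQ_{k+1}-P_{k+1}|\ \ge\ (\Delta_k-\Delta^+)\mu_kQ_k\ >\ 0 .$$

This forces $Q_{k+1}>0$, and then (2.1) and $\Delta_{k+1}<\Delta_k$ follow. ∎

**THEOREM 2.** *From any admissible starting pair, $\Delta_k\to\Delta^*$.*

*Proof.* Suppose that $\Delta_k$ decreases to $\bar\Delta>\Delta^*$, and fix an admissible pair $(P^+,Q^+)$ with $\Delta^+<\bar\Delta$. The right-hand side of (2.1) is at least $\delta Q_k$, where $\delta=(\bar\Delta-\Delta^+)\min_XQ^+/M>0$. The bracket on the left lies in $(0,\Delta_1]$, and at some point it equals $\Delta_k-\Delta_{k+1}$. Multiplying over $X$, and writing $\pi_k=\prod_{x\in X}Q_k(x)$, we find

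$$\Delta_1^{N-1}(\Delta_k-\Delta_{k+1})\,\pi_{k+1}\ \ge\ \delta^N\pi_k . \tag{2.2}$$

Hence $\pi_{k+1}/\pi_k\to\infty$, which is impossible because $0<\pi_k\le M^N$. ∎

**THEOREM 3.** *Suppose that $N\ge m+n+1$ and that there is a normal best approximation $P^*/Q^*$. Then there is a constant $K$, independent of the admissible starting pair and of the choice of minimizers, such that*

$$\Delta_{k+1}-\Delta^*\ \le\ K(\Delta_k-\Delta^*)^2,\qquad k=1,2,\dots. \tag{2.3}$$

*Thus, by Theorem 2, the errors converge to $\Delta^*$ at least quadratically.*

*Proof.* The main step is the following bound.

**LEMMA.** *Under the hypotheses of Theorem 3 there is a constant $C$ such that every admissible pair, with error $\Delta^*+\varepsilon$ say, satisfies*

$$\|P-P^*\|+\|Q-Q^*\|\le C\varepsilon. \tag{2.4}$$

*Proof of lemma.* We write $O(\varepsilon)$ for a quantity whose modulus is at most a fixed multiple of $\varepsilon$ for all admissible pairs, whether or not $\varepsilon$ is small.

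Consider, on the space of all pairs, the linear map

$$(P,Q)\ \mapsto\ S=P^*Q-Q^*P. \tag{2.5}$$

If $S=0$, then coprimality gives $(P,Q)=(HP^*,HQ^*)$ for a polynomial $H$, and the degree condition makes $H$ constant. So the kernel is the line through $(P^*,Q^*)$. The pairs form a space of dimension $m+n+2$, and therefore $S$ ranges over *all* polynomials of degree at most $m+n$.

We claim that $S=O(\varepsilon)$ at $m+n+1$ fixed points of $X$. If $\Delta^*=0$, then $|S|=QQ^*|f-R|\le M^2\varepsilon$ at all $N$ points, and the claim holds. So let $\Delta^*>0$, and consider the $2N$ linear forms

$$L_{x,\sigma}(P,Q)=\sigma\,[f(x)Q(x)-P(x)]-\Delta^*Q(x),\qquad x\in X,\ \ \sigma=\pm1 .$$

No pair makes them all negative, for it would have $Q>0$ and $|f-P/Q|<\Delta^*$ on $X$. By Gordan's alternative there are distinct forms $L_i=L_{y_i,\sigma_i}$, $i=1,\dots,r$, with $r\ge1$, and numbers $\lambda_i>0$ such that

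$$\lambda_1L_1+\dots+\lambda_rL_r\equiv0. \tag{2.6}$$

At an admissible pair each $L_i$ is at most $\varepsilon Q(y_i)\le M\varepsilon$. Solving (2.6) for $L_i$ bounds it from below as well, so

$$L_i(P,Q)=O(\varepsilon),\qquad i=1,\dots,r. \tag{2.7}$$

In particular $L_i(P^*,Q^*)=0$, that is, $\sigma_i(f-R^*)(y_i)=\Delta^*$. As $\Delta^*>0$, the point $y_i$ determines $\sigma_i$, so the points $y_i$ are distinct. Substituting this expression for $\Delta^*$ in $L_i$ gives, for every pair,

$$L_i(P,Q)=\sigma_i\,S(y_i)/Q^*(y_i). \tag{2.8}$$

If $r$ were at most $m+n+1$, some $S$ would take the value $\sigma_i$ at each $y_i$, and every term of (2.6) would be positive. Hence $r>m+n+1$, and the claim follows from (2.7) and (2.8).

By Lagrange interpolation the coefficients of $S$ are $O(\varepsilon)$. Put $\alpha=Q(x_1)/Q^*(x_1)$. The pair $(P-\alpha P^*,\,Q-\alpha Q^*)$ depends linearly on $(P,Q)$ and vanishes on the kernel of (2.5). It is therefore a linear function of $S$, and its coefficients are $O(\varepsilon)$ too. Finally, $\alpha>0$ and $\|Q\|=\|Q^*\|=1$, so

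$$|1-\alpha|=\bigl|\,\|Q\|-\|\alpha Q^*\|\,\bigr|\le\|Q-\alpha Q^*\|=O(\varepsilon).$$

We may thus replace $\alpha$ by $1$, which proves the lemma. ∎

Now write $\varepsilon_k=\Delta_k-\Delta^*$. Since $\varepsilon_{k+1}\le\varepsilon_k$, the lemma provides a constant $B$ such that, with $a=B\varepsilon_k$, both $Q_k/Q^*$ and $Q_{k+1}/Q^*$ lie between $1-a$ and $1+a$ on $X$. If $0<a<1$, we apply (2.1) with $(P^+,Q^+)=(P^*,Q^*)$, at a point where $|f-R_{k+1}|=\Delta_{k+1}$. This gives

$$\varepsilon_k-\varepsilon_{k+1}\ \ge\ \varepsilon_k\,\mu_k\,\frac{Q_k}{Q_{k+1}}\ \ge\ \varepsilon_k\,\frac{1-a}{(1+a)^2}\ \ge\ (1-3a)\,\varepsilon_k . \tag{2.9}$$

Hence $\varepsilon_{k+1}\le3a\varepsilon_k$. The same inequality is immediate if $\varepsilon_k=0$ or $a\ge1$. So (2.3) holds with $K=3B$. ∎

Under the hypotheses of Theorem 3, inequality (2.4) also shows that the best approximation is unique, and that the coefficient errors of $P_k$ and $Q_k$ are bounded by the quadratically convergent sequence $C\varepsilon_k$. This recovers the remark that closes § 2 of [1].

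## 3. Examples.

Neither example is needed for the proofs. In both, $m=0$ and $n=1$, and $w$ denotes the value of (1.2) at the pair $(p,\ q_0+q_1x)$.

The first example shows that the exponent in (2.3) cannot be increased. Let $X=\{-1,0,1\}$, $f(0)=0$ and $f(\pm1)=2$. For any admissible pair $R(0)$ lies between $R(-1)$ and $R(1)$, so $\Delta^*=1$, and $R^*=1$ is a normal best approximation. Suppose that $P_k=1$ and $Q_k=1+bx$, where $0<|b|\le\frac12$. Then $\varepsilon_k=|b|/(1+|b|)$, and

$$p-\Delta_kq_0\le w,\qquad (2-\Delta_k)(q_0\pm q_1)-p\le w(1\pm b). \tag{3.1}$$

Adding the first inequality to the mean of the other two gives $w\ge-\varepsilon_kq_0\ge-\varepsilon_k$. Equality requires $q_0=1$ and equality throughout (3.1), which means that $p=1$ and $q_1=-b|b|$. This pair does attain $w=-\varepsilon_k$, so it is the next iterate. Starting from $b=\frac12$ we obtain

$$\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_4,\ldots=\tfrac13,\ \tfrac15,\ \tfrac1{17},\ \tfrac1{257},\ \ldots,\qquad \varepsilon_{k+1}/\varepsilon_k^2\to1 .$$

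The second example shows that normality cannot be omitted. Let $X=\{-1,1\}$ and $f(x)=x$, so that $N=m+n+1$. An admissible $R$ has the same sign at both points. Hence $\Delta^*=1$, and the only best approximation is $R^*=0$, which is not normal. Suppose that $Q_k=1+\frac12sx$, where $s=\pm1$, and that $0<\varepsilon_k\le\frac13$. Adding the inequalities

$$-\varepsilon_k(q_0\pm q_1)\mp p\le w\,(1\pm\tfrac12s) \tag{3.2}$$

again gives $w\ge-\varepsilon_k$. The pair $(s\varepsilon_k,\ 1-\frac12sx)$ attains this bound, and its error is $1+\frac23\varepsilon_k$. The starting pair $(-\frac12,\ 1+\frac12x)$ has $\varepsilon_1=\frac13$. From it, this choice of minimizers gives $\varepsilon_{k+1}=\frac23\varepsilon_k$ for every $k$, so the convergence is only linear.
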